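# PAC Learning Axis-aligned Rectangles from Multiple-instance Examples When Every Bag Has Its Own Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that axis-aligned rectangles in $\mathbf{Q}^d$ can be PAC learned in polynomial time from multiple-instance examples whose instances are strongly dependent. Each example, or bag, has at most $n$ instances. It may be drawn from a hidden product distribution of its own, and these distributions may vary between bags according to any law. More generally, it suffices that permuting the values of one coordinate within a bag leaves the distribution of bags unchanged. For error $\epsilon$ and confidence $1-\delta$, the algorithm uses

$$O\left(\frac{d^2n}{\epsilon^2}\log^{10}\frac{2dn}{\epsilon\delta}\right)$$

bags. Long and Tan used $\tilde O(d^2n^6/\epsilon^{10})$ bags for the special case in which all bags share one product distribution. Our hypothesis is not a rectangle, and we prove that this is unavoidable unless $\mathcal{NP}=\mathcal{RP}$.

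**Keywords:** PAC learning, multiple-instance examples, axis-aligned rectangles, dependent instances

## 1. Introduction

In the multiple-instance problem of Dietterich, Lathrop and Lozano-Pérez [5], a learner sees bags of points and is told only whether each bag meets an unknown rectangle. In their application a bag is a molecule, its points describe the shapes the molecule can take, and the label records whether it binds to a given site.

Long and Tan [8] gave the first polynomial-time PAC algorithm for this problem. They assumed that all instances of all bags are independent draws from one product distribution. Later work removed the product assumption but kept independence. Under independence, two shapes of one molecule are no more alike than shapes of two different molecules.

Here we remove the common distribution, and with it independence. To generate a bag, one first chooses a size $\nu\le n$ and a product distribution $D$ from an arbitrary unknown law, and then draws $\nu$ instances from $D$. The learner does not see $D$, and the same $D$ need never occur twice. We know of no earlier polynomial-time algorithm for this model. The sample bounds compare as follows.

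| | Source of the instances | Bags, up to logarithms |
|---|---|---|
| Long and Tan [8] | one product distribution | $d^2n^6/\epsilon^{10}$ |
| Auer, Long and Srinivasan [2] | one arbitrary distribution | $d^2n^2/\epsilon^2$ |
| Blum and Kalai [4] | one arbitrary distribution | $d^2n/\epsilon^2$ |
| Theorem 1 | a separate product distribution for each bag | $d^2n/\epsilon^2$ |

The earlier algorithms locate the rectangle from the correlation between a single instance and the label. In our model, even an irrelevant coordinate can be strongly correlated with the label through the hidden $D$. We use covariances *within* a bag instead. Exchange one coordinate between two instances. This cannot change the label if both values lie inside the target's side, or if both lie outside it. Moreover, if both lie outside, then no exchange between these two instances can change the label. These two facts give a test that the true side of the target passes, whatever the law of $D$.

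Our algorithm discards the intervals that fail this test, removes the instances that lie beyond all surviving intervals, and repeats. This need not identify the target. We prove, however, that when the process stops, the label is nearly determined by the numbers of remaining instances that lie in each pair of sides of the target. It is then close to a linear threshold function of polynomially many features, which a version of Littlestone's Winnow [7] can learn.

Some restriction on dependent instances appears necessary. Auer, Long and Srinivasan [2] showed that learning from arbitrary bags is as hard as learning DNF. This hardness carries over if each bag may have its own *non-product* distribution: replacing a bag of size $s$ by $st$ independent draws from its instances changes its label with probability at most $e^{-t}$. Thus the product assumption, though dispensable when there is one distribution, matters when there are many.

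Sabato and Tishby [10] showed that rectangles on arbitrary bags have VC-dimension $O(d\log 2n)$. Their efficient algorithm needs an instance-level learner that handles one-sided error, and no suitable one is known for rectangles. The view of bags as hidden distributions was developed by Doran and Ray [6]. Their results on learning instance labels assume that every negative instance has some chance of appearing in a negative bag. We make no assumption relating the distribution to the target.

Our result has two limitations. The running time, $\tilde O(d^{15}n^{12}/\epsilon^{12})$, has a higher power of $d$ than those of [2, 4, 8]. Also, our model contains that of [8] but is incomparable with that of [2, 4]. Running both our algorithm and Blum and Kalai's, and comparing the results on fresh bags, gives one learner for both models with $\tilde O(d^2n/\epsilon^2)$ bags.

## 2. Definitions and main result

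We write $\mathbf Q$ for the rationals, $\mathbf 1[\cdot]$ for an indicator, and $\ln^+x=\max(0,\ln x)$.

A *rectangle* is a product of $d$ intervals. The target $R=R_1\times\dots\times R_d$ has nonempty, closed, bounded real intervals as its sides. (A side consisting of one irrational point gives the empty concept.)

A *bag* is a rational $\nu\times d$ matrix $X=(x_{jk})$ with $0\le\nu\le n$, whose rows are its instances. Its label $y=\mathrm{OR}_R(X)$ is 1 if some row lies in $R$, and 0 otherwise. The learner receives labelled bags drawn independently from a distribution $P$. The *error* of a hypothesis $h$ is $P(h(X)\ne y)$.

The *profile* of a bag lists the multiset of entries of each column. Call $P$ *shuffled* if, given the profile, the columns are independent and each is in uniformly random order. Equivalently, permuting the entries of one column does not change the probability of a bag. Independent draws from a product distribution have this property, and mixtures preserve it. Hence the model of the introduction is shuffled.

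Arithmetic operations and logarithms take unit time.

**THEOREM 1** *There is a randomized algorithm with the following property. For all $d,n\ge1$ and $\epsilon,\delta\in(0,1)$, every target rectangle and every shuffled distribution, it uses*

$$O\left(\frac{d^2n}{\epsilon^2}\log^{10}\frac{2dn}{\epsilon\delta}\right)$$

*examples and $\tilde O(d^{15}n^{12}/\epsilon^{12})$ time. With probability at least $1-\delta$, it outputs a hypothesis that has error at most $\epsilon$ and can be evaluated in polynomial time.*

**THEOREM 2** *Unless $\mathcal{NP}=\mathcal{RP}$, no polynomial-time algorithm learns in this model using hypotheses $\mathrm{OR}_H$ with $H$ a rectangle. This holds even if each bag consists of $n$ independent draws from its own product distribution.*

Section 3 reduces the problem to one with nearly determined labels, and Section 4 solves that problem. Theorem 1 follows from Lemmas 7 and 9. Theorem 2 is proved in Section 5.

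Throughout, we set

$$L=\left\lceil\kappa\ln\frac{2dn}{\epsilon\delta}\right\rceil,\qquad \alpha=\frac{\epsilon}{L^5},\qquad m=\left\lceil\frac{d^2n}{\alpha^2}\right\rceil,\qquad \eta=\frac{\alpha}{nL^2},$$

where $\kappa$ is a sufficiently large absolute constant. In particular,

$$e^L\ge(2dmn/\delta)^{30}.\tag{1}$$

The constants hidden by $O(\cdot)$ in the proofs do not depend on $\kappa$.

## 3. Reducing to a problem with nearly determined labels

We will find a rectangle $B\supseteq R$ such that, once the instances outside $B$ are removed, certain counts nearly determine the label.

### 3.1. Definitions

An entry $x_{jk}$ is *good* if it lies in $R_k$, and *bad* otherwise. Let $M_j$ be the set of columns in which row $j$ is bad. Row $j$ is *positive* if $M_j=\emptyset$. Let $U_j$ be the event that row $j$ is the only positive row. For a product set $A$, let $X|_A$ be the bag formed by the rows of $X$ that lie in $A$.

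For an interval $I$, let $q_k(I)$ be the fraction of column $k$ that lies outside $I$. For a rectangle $J$, let $q(J)=\sum_kq_k(J_k)$. Put

$$q_k=q_k(R_k),\qquad q=q(R),\qquad c_k=\nu(1-q_k),\qquad\lambda=\nu\prod_k(1-q_k).$$

These depend only on the profile. Note that $q$ is the average of $|M_j|$ over the rows.

Let $X^k$ consist of the $c_k$ rows that are good in column $k$. Let $N_{kl}$ be the number of rows that are good in both columns $k$ and $l$. The value of $\lambda$ for $X^k$ is

$$\lambda_k=c_k\prod_l\frac{N_{kl}}{c_k},$$

taken to be 0 if $c_k=0$. Define the *uncertainty* of a bag by

$$\mathrm{unc}(X)=\sum_kq_k\omega_k,\qquad\text{where}\quad\omega_k=\mathbf E\big[(1-y)\min(1,\lambda_k)\big]$$

and the expectation is over a uniform shuffle of the profile of $X$.

Next we define the test statistic. Fix a column $k$ and a rectangle $J$, and put $z_{jl}=\mathbf 1[x_{jl}\in J_l]$. For $A\subseteq\mathbf Q$, let $S=\{j:x_{jk}\in A\}$, and let $\tilde z_l$ be the vector $(z_{jl})_{j\in S}$ with its mean subtracted. For $l\ne l'$ put

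$$\mathrm{cov}_A(l,l')=\langle\tilde z_l,\tilde z_{l'}\rangle=\frac1{2|S|}\sum_{i,j\in S}(z_{il}-z_{jl})(z_{il'}-z_{jl'}),$$

which is 0 if $|S|\le1$. For an interval $I$, define

$$T_{k,I,J}=y\,\mathbf 1[q(J)\le L^2]\Bigg(\sum_{l\ne k}\mathrm{cov}_I(k,l)+q_k(J_k)\sum_{\substack{l,l'\ne k\\ l\ne l'}}\mathrm{cov}_{J_k\setminus I}(l,l')\Bigg).$$

The second sum is over ordered pairs. Here $I$ is the interval being tested, and $J$ is a possible witness against it. For the empty bag, all the numerical quantities above are 0.

An interval is *correct for column $k$* if the entries of that column which it contains are exactly the good ones.

### 3.2. Reduction

The first lemma says that removing instances keeps us within the model.

**LEMMA 1** *Let $X$ be shuffled and let $A$ be a product set. Given the profiles of $X$ and $X|_A$, the bag $X|_A$ is a uniform shuffle of its profile.*

**Proof:** Permuting the entries of one column among the rows that lie in $A$ preserves probability. It also preserves both profiles and the set of rows that lie in $A$. □

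In Lemmas 2–4, we fix a nonempty profile and a column $k$, and $X$ is a uniform shuffle of that profile. The expected number of positive rows is $\lambda$. By Lemma 1, its conditional expectation given the profile of $X^k$ is $\lambda_k$. Therefore

$$\Pr(y=1)\le\lambda\le ne^{-q},\qquad \Pr(y=1\mid\text{profile of }X^k)\le\lambda_k,\qquad\mathbf E\lambda_k=\lambda.\tag{2}$$

In particular, $0\le\mathrm{unc}(X)\le q\min(1,ne^{-q})\le L$.

Two auxiliary quantities will describe the mean of $T_{k,I,J}$.

- Suppose exactly one row is positive and $c_k\ge2$. Choose $j$ uniformly from the other $c_k-1$ rows of $X^k$, and let $G=M_j$ if $|M_j|\ge2$. In all other cases let $G=\emptyset$.
- For $l\ne k$, let $\rho_{kl}$ be the probability that exactly one row is positive and that a row chosen uniformly from those bad in column $k$ is also bad in column $l$. Put $\rho_{kl}=0$ if $q_k=0$.

**LEMMA 2** *(a) $\omega_k\le\frac32\mathbf E|G|$.*

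*(b) If $q_k>0$, then $\Pr(l\in G)\le\rho_{kl}$ for all $l\ne k$.*

**Proof:** For (a), condition on the profile of $X^k$, and number its rows $1,\dots,c$. It suffices to prove $\min(1,\lambda_k)\Pr(y=0)\le\frac32\mathbf E|G|$ under this conditioning. We may assume $\lambda_k>0$. Then $c=1$ forces $y=1$, so assume $c\ge2$. By the symmetry of the rows,

$$\mathbf E|G|=c\sum_l\Pr(U_1,\ l\in M_2,\ |M_2|\ge2),$$

$$\Pr(y=0)=\Pr(y=0,\ |M_1|=1)+\Pr(y=0,\ |M_2|\ge2).$$

Suppose $y=0$ and $M_1=\{l\}$. Since $\lambda_k>0$, some row $j\ge2$ is good in column $l$. Exchanging $x_{1l}$ and $x_{jl}$ produces a bag satisfying $U_1$, $l\in M_j$ and $|M_j|\ge2$. Each fixed exchange preserves probability, so a union bound over $j$ and $l$ gives

$$\Pr(y=0,\ |M_1|=1)\le\mathbf E|G|.$$

For the other term we use a coupling familiar from Poisson approximation [3]. Independently for each $l\in M_1$, exchange $x_{1l}$ with a uniformly chosen good entry of column $l$. The resulting pattern of good and bad entries is distributed as that of a uniform shuffle conditioned on row 1 being positive. That condition has probability $\lambda_k/c$. The sets $M_j$ with $j\ge2$ can only grow. Hence

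$$\mathbf E|G|\ge2c\Pr(U_1,\ |M_2|\ge2)\ge2\lambda_k\Pr(y=0,\ |M_2|\ge2).$$

Together these bounds prove (a).

For (b), we may assume $c_k\ge2$. Condition on column $k$, and number the rows so that rows 1 and 2 are good there and row 3 is bad. Then

$$\Pr(l\in G)=c_k\Pr(U_1,\ l\in M_2,\ |M_2|\ge2),\qquad\rho_{kl}=c_k\Pr(U_1,\ l\in M_3).$$

Exchanging $x_{2l}$ and $x_{3l}$ maps the first event into the second, because both rows keep a bad entry outside column $l$. □

The next lemma shows that a correct interval gives mean zero. With a good witness, an interval that admits bad entries has a mean which accounts for their contribution to the uncertainty.

Let $\beta_k(I)$ be the fraction of the entries of column $k$ that are bad and lie in $I$, except that $\beta_k(I)=q_k$ if $I$ contains no good entry of that column. Define the *deficit* of a witness $J$ as

$$\Delta_k(J)=q_k\sum_{l\ne k}\rho_{kl}-\mathbf E\,T_{k,\mathbf Q,J}.$$

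**LEMMA 3** *(a) If $I$ is correct for column $k$, then $\mathbf E\,T_{k,I,J}=0$ for every $J$.*

*(b) If $J_k$ is correct for column $k$, then for every $I$,*

$$\mathbf E\,T_{k,I,J}\ge\tfrac16\,\beta_k(I)\,\omega_k-5\Delta_k(J).$$

*(c) If every side of $J$ is correct, then $\Delta_k(J)\le dne^{-L}$.*

**Proof:** Fix rows $i\ne j$ and columns $l\ne l'$, one of which may be $k$. Put

$$Z_{ij}=\mathbf 1[i,j\in S]\,(z_{il}-z_{jl})(z_{il'}-z_{jl'}).$$

Exchanging the entries of rows $i$ and $j$ in column $l$, or in column $l'$, negates $Z_{ij}$. Each of the following disjoint events is preserved by one of these exchanges, so $Z_{ij}$ integrates to zero over it:

- some row other than $i,j$ is positive, or both $i$ and $j$ are (use column $l$);
- $U_i$ holds and $l\notin M_j$ (use column $l$);
- $U_i$ holds, $l\in M_j$ and $l'\notin M_j$ (use column $l'$).

The last two statements also hold with $i$ and $j$ interchanged. Since the profile determines $|S|$, for nonempty $S$ we obtain

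$$\mathbf E[y\,\mathrm{cov}_A(l,l')]=\frac1{|S|}\sum_{i\ne j}\mathbf E\big[\mathbf 1[U_i,\ l,l'\in M_j]\,Z_{ij}\big].\tag{3}$$

The other factors in $T_{k,I,J}$ also depend only on the profile.

Suppose $I$ is correct. For $\mathrm{cov}_I(k,l)$, a nonzero term of (3) needs a bad entry $x_{jk}\in I$. For $\mathrm{cov}_{J_k\setminus I}(l,l')$, it needs a good entry $x_{ik}\notin I$. Neither exists, which proves (a).

Now suppose $J_k$ is correct. If $c_k\in\{0,\nu\}$, then $T_{k,I,J}$, $\Delta_k(J)$ and $\beta_k(I)\omega_k$ all vanish, so assume $0<c_k<\nu$. Let $I$ contain $g$ good and $b$ bad entries of column $k$, and put $s=c_k-g$.

Let $\theta_l\in[-1,1]$ be the fraction of the good entries of column $l$ that lie in $J_l$, minus the fraction of its bad entries that lie in $J_l$. Put $\theta_l=0$ instead if column $l$ lacks good or bad entries, or if $q(J)>L^2$.

Condition on the pattern of good and bad entries. The columns remain independent, and the entries of each kind are in uniformly random order. If $q(J)\le L^2$, each column $l\ne k$ that occurs in a term of (3) therefore contributes a factor $\theta_l$. The remaining factors are as follows.

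- For $\mathrm{cov}_I(k,l)$, the probabilities of the events $\{U_i,\ k,l\in M_j\}$ sum to $(\nu-c_k)\rho_{kl}$. Given such a pattern, $z_{ik}-z_{jk}=1$, and both rows are in $S$ with probability $gb/(c_k(\nu-c_k))$. Here $|S|=g+b$.
- For $\mathrm{cov}_{J_k\setminus I}(l,l')$, the probabilities of the events $\{U_i,\ k\notin M_j,\ l,l'\in M_j\}$ sum to $(c_k-1)\Pr(l,l'\in G)$. Given such a pattern, both rows are in $S$ with probability $s(s-1)/(c_k(c_k-1))$. Here $|S|=s$.

Consequently, in all cases,

$$\mathbf E\,T_{k,I,J}=u\sum_{l\ne k}\rho_{kl}\theta_l+v\,\mathbf E\sum_{\substack{l,l'\in G\\ l\ne l'}}\theta_l\theta_{l'},\qquad u=\frac{gb}{(g+b)c_k},\quad v=\frac{q_k\max(s-1,0)}{c_k},\tag{4}$$

where $u=0$ if $g+b=0$. For $I=\mathbf Q$ we have $u=q_k$ and $v=0$, so

$$\Delta_k(J)=q_k\sum_{l\ne k}\rho_{kl}(1-\theta_l).\tag{5}$$

Since $u$ is nondecreasing in $g$ and $b$, we always have $u\le q_k$. Clearly $v\le q_k$ too.

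If $|G|=r\ge2$ and $D=\sum_{l\in G}(1-\theta_l)$, then

$$\sum_{\substack{l,l'\in G\\ l\ne l'}}\theta_l\theta_{l'}\ge(r-D)^2-r\ge4(r-D)-4-r\ge r-4D.$$

The resulting bound also holds when $G$ is empty. By (4), (5) and Lemma 2(b),

$$\mathbf E\,T_{k,I,J}\ge(u+v)\,\mathbf E|G|-5\Delta_k(J).$$

If $c_k=1$, then $\omega_k=0$ and (b) follows. Let $c_k\ge2$. If $g\ge c_k/2$, then $u\ge b/(2\nu)=\beta_k(I)/2$. Otherwise $s\ge2$ and $s-1\ge s/2>c_k/4$, so $v\ge q_k/4\ge\beta_k(I)/4$. Lemma 2(a) now gives (b).

For (c), if $q\le L^2$, then $\theta_l=1$ whenever $\rho_{kl}>0$, and (5) is zero. Otherwise (5) is at most $d\Pr(y=1)\le dne^{-L}$, by (2). □

We also need to bound the fluctuations of the statistic. Put

$$\tau_k=12nL^4q_k\mathbf 1[q\le L]+1/d,\qquad\text{so that}\qquad\sum_k\tau_k\le13nL^5.\tag{6}$$

**LEMMA 4** *We always have $T_{k,I,J}\ge-2nL^2$ and $|T_{k,\mathbf Q,J}|\le nL^2$. If $J_k$ is correct for column $k$, then $\mathbf E\,T_{k,I,J}^2\le\tau_k$.*

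**Proof:** We may assume $q(J)\le L^2$. Let $o_l$ be the number of $j\in S$ with $z_{jl}=0$. Then $\|\tilde z_l\|^2\le o_l\le nq_l(J_l)$. Also $|\mathrm{cov}_I(k,l)|\le o_l$, because this covariance is the inner product of $\tilde z_k$ with $(z_{jl}-1)_{j\in S}$. So the first sum in $T_{k,I,J}$ has absolute value at most $nL^2$. The second sum vanishes when $I=\mathbf Q$, and in general it equals

$$\Big\|\sum_{l\ne k}\tilde z_l\Big\|^2-\sum_{l\ne k}\|\tilde z_l\|^2\ge-nL^2.\tag{7}$$

This proves the first two claims.

For either sum, suppose $|S|\ge2$ and condition on the profile of the rows in $S$. By Lemma 1, the vectors $\tilde z_l$ are independent uniform permutations of fixed vectors with sum zero. Hence the covariances belonging to different unordered pairs of columns are orthogonal, and

$$\mathbf E\langle\tilde z_l,\tilde z_{l'}\rangle^2=\frac{\|\tilde z_l\|^2\|\tilde z_{l'}\|^2}{|S|-1}\le\frac{2o_lo_{l'}}{|S|}.$$

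Now remove this conditioning, naming the columns so that $l'\ne k$. The counts $o_l$ and $o_{l'}$ are independent, and $\mathbf Eo_{l'}=|S|q_{l'}(J_{l'})$. Each covariance thus has second moment at most $2nq_l(J_l)q_{l'}(J_{l'})$.

If $J_k$ is correct, it follows that

$$\mathbf E\,T_{k,I,J}^2\le2\big(2nq_kL^2+4nq_k^2L^4\big)\le12nL^4q_k.$$

This suffices when $q\le L$. When $q>L$, use $|T_{k,I,J}|\le nd^2y$ with (1) and (2) to get the bound $n^3d^4e^{-L}\le1/d$. □

The following facts are standard. The first is the product, or betting, form of a concentration bound; see [12].

**LEMMA 5** *(a) Let $T_1,\dots,T_m\ge-1/(2\eta)$ be independent and bounded, and put $W=\eta^{-1}\sum_t\ln(1+\eta T_t)$. Each of the inequalities*

$$\sum_t\mathbf ET_t-2\eta\sum_t\mathbf ET_t^2-\frac a\eta\ \le\ W\ \le\ \sum_t\mathbf ET_t+\frac a\eta$$

*fails with probability at most $e^{-a}$.*

*(b) ([9, Theorems 3.3 and 3.7]) Suppose a countable class of $[0,1]$-valued functions induces at most $N$ different vectors on any $m$ points. With probability at least $1-e^{-a}$ over $m$ independent draws from a distribution, the mean of every function in the class exceeds its sample mean by at most $\sqrt{8(\ln N)/m}+\sqrt{a/(2m)}$.*

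**Proof of (a):** Apply Markov's inequality to $\prod_t(1+\eta T_t)$ and to its reciprocal. For the latter, use $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$. □

Now consider a sample of $m$ bags. Let $\mathcal I_k$ consist of the nonempty open intervals whose endpoints are $\pm\infty$ or values that occur in column $k$ of the sample. Thus $|\mathcal I_k|\le(mn+2)^2$. A *candidate rectangle* has its $k$th side in $\mathcal I_k$ for every $k$.

Let $\tilde R$ be the smallest candidate rectangle containing $R$. Its sides are correct on every bag of the sample. Call an arbitrary bag *clean* if all sides of $\tilde R$ are correct on it.

We cannot try every witness, so we build one greedily, using a potential of the kind used in on-line load balancing [1]. The procedure receives $m$ labelled bags, a column $k$, and $J_k\in\mathcal I_k$. Sums over $t$ range over these bags, with each summand evaluated on bag $t$. Define

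$$\mathrm{sc}_l(J_l)=\sum_ty\,\mathrm{cov}_{\mathbf Q}(k,l),\qquad\Pi=\frac1m\sum_ty\prod_l\Big(1+\frac{q_l(J_l)}{2L}\Big),$$

where the product is over those $l\ne k$ for which $J_l$ has been chosen so far. For each $l\ne k$ in turn, choose $J_l\in\mathcal I_l$ to maximize $\mathrm{sc}_l(J_l)$ minus the resulting increase in $\Pi$. Call the final rectangle the *completion* of $J_k$.

**LEMMA 6** *Suppose $q(\tilde R)\le L$ on each positive bag given to the procedure. Then the completion $J$ of $\tilde R_k$ satisfies*

$$\sum_tT_{k,\mathbf Q,J}\ge\sum_tT_{k,\mathbf Q,\tilde R}-1.$$

**Proof:** Let $\Pi$ denote the final potential. The initial potential is at most 1. The products only grow, so choosing $\tilde R_l$ at step $l$ would have increased the potential by at most

$$\frac1m\sum_ty\,\frac{q_l(\tilde R_l)}{2L}\prod_{l'\ne k}\Big(1+\frac{q_{l'}(J_{l'})}{2L}\Big).$$

These bounds sum to at most $\Pi/2$. Comparing each greedy choice with $\tilde R_l$ and summing gives

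$$\sum_{l\ne k}\mathrm{sc}_l(J_l)-\sum_{l\ne k}\mathrm{sc}_l(\tilde R_l)\ge\Pi/2-1.\tag{8}$$

The left side is at most $2dmn$, so $\Pi\le6dmn$. Since $1+x\ge2^x$ on $[0,1]$, every positive bag has

$$q(J)\le1+2L\log_2(6dm^2n)\le L^2.$$

The indicator in the definition of $T$ is therefore 1 on every positive bag, for both $J$ and $\tilde R$. So the two sums in (8) are the two sums in the lemma. □

We can now give the reduction.

**LEMMA 7** *There is an algorithm that takes $m$ examples from a shuffled distribution $P$, runs in $O(d^3(mn)^6)$ time, and outputs a rectangle $B$. With probability at least $1-\delta/2$,*

$$B\supseteq R,\qquad\mathbf E_{X\sim P}\,\mathrm{unc}(X|_B)=O(\alpha L^3),\qquad P(X\text{ is not clean})\le\frac{2dL}m.\tag{9}$$

**Proof:** The algorithm starts with $\mathcal V_k=\mathcal I_k$ for every $k$, and repeats the following round.

- Let $B_k$ be the smallest interval containing every member of $\mathcal V_k$, and let $B=\prod_kB_k$. In this round, compute all statistics on the bags $X_t|_B$, with the original labels.
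- For each $k$ and each $J_k\in\mathcal I_k$, compute the completion $J$. Delete from $\mathcal V_k$ every $I$ such that $\sum_t\ln(1+\eta T_{k,I,J})>dL$.
- If the deletions would leave every $B_k$ unchanged, or if some $\mathcal V_k$ is empty, output $B$ and stop.

By Lemma 4, $\eta T_{k,I,J}\ge-2\alpha\ge-1/2$, so the logarithms exist. Each round except the last moves an endpoint of $B$ inward, so there are $O(dmn)$ rounds. A round considers $O(d(mn)^2)$ pairs $(k,J_k)$. Using (7), each pair takes $O(d(mn)^3)$ time. This gives the time bound.

*Two likely events.* The first is that every row of every positive sample bag has $|M_j|\le L$. For a profile with $q>L/4$, the bag is positive with probability at most $ne^{-L/4}$. For a profile with $q\le L/4$, independence of the columns gives $\Pr(|M_j|>L)\le e^{(e-1)q-L}\le e^{-L/4}$. So the event fails with probability at most $mne^{-L/4}$. When it holds, $q\le L$ on every restriction of every positive sample bag, because $q$ is an average of the $|M_j|$.

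For the second event, condition on the profiles of the sample. This fixes the families $\mathcal I_k$ and the rectangle $\tilde R$. Fix a candidate $B\supseteq R$, so that restriction to $B$ preserves labels. Condition further on the profiles of the bags $X_t|_B$. By Lemma 1, these bags are independent uniform shuffles. Below, expectations of statistics and the quantities $q_k,\omega_k,\beta_k,\Delta_k,\tau_k$ refer to these restricted profiles. Empty bags satisfy Lemmas 3 and 4 trivially.

For each $k$, each $I\in\mathcal I_k$ and each candidate $J$, apply Lemma 5(a) with $a=dL$ to $T_{k,I,J}$ and to $-T_{k,\mathbf Q,J}$. There are at most $d(mn+2)^{6d}$ tuples $(B,k,I,J)$. By (1) and a union bound, all the resulting inequalities hold simultaneously, except with probability at most $e^{-L/2}$.

Assume both events. The inequalities then apply, in particular, to the tuples that the algorithm selects.

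*The target survives.* While $B\supseteq R$, Lemma 3(a) and the upper bound in Lemma 5(a) show that $\tilde R_k$ is not deleted. By induction, no $\tilde R_k$ is ever deleted, and $B\supseteq R$ throughout.

*The uncertainty on the sample is small.* Consider the last round, and put

$$\xi_k=2\eta\sum_t\tau_k+\frac{dL}\eta\ge1.$$

By (6), $\sum_k\xi_k\le27\alpha L^3m$.

Let $J$ be the completion of $\tilde R_k$. Since $\ln(1+x)\le x$, Lemma 4 and the lower bound in Lemma 5(a), used with both signs, give

$$\Big|\sum_tT_{k,\mathbf Q,J'}-\sum_t\mathbf E\,T_{k,\mathbf Q,J'}\Big|\le\xi_k\qquad\text{for }J'\in\{J,\tilde R\}.$$

Lemmas 6 and 3(c) therefore imply

$$\sum_t\Delta_k(J)\le\sum_t\Delta_k(\tilde R)+2\xi_k+1\le4\xi_k.$$

Any $I$ that survives the last round has passed the test against $J$, so Lemma 5(a) gives $\sum_t\mathbf E\,T_{k,I,J}\le2\xi_k$. By Lemma 3(b),

$$\sum_t\beta_k(I)\,\omega_k\le6(2\xi_k+20\xi_k)=132\xi_k.$$

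Because the round left $B_k$ unchanged, some survivor $I^-$ has the same left endpoint as $B_k$, and some survivor $I^+$ has the same right endpoint. On every restricted bag,

$$q_k\le\beta_k(I^-)+\beta_k(I^+).$$

If either interval contains no good entry of the column, this holds by the definition of $\beta_k$. Otherwise both intervals meet $R_k$, so together they cover $B_k\setminus R_k$, which contains all the bad entries. Summing over $t$ and $k$ yields

$$\frac1m\sum_t\mathrm{unc}(X_t|_B)\le\frac{264}m\sum_k\xi_k=O(\alpha L^3).$$

*Fresh bags.* Let $B$ range over all open rectangles with rational or infinite endpoints. The functions $X\mapsto\mathrm{unc}(X|_B)/L$ take values in $[0,1]$, and depend on $B$ only through the set of rows it contains. They therefore induce at most $(mn+2)^{2d}$ vectors on any $m$ bags. By Lemma 5(b), except with probability $e^{-L}$, the expected uncertainty exceeds its sample mean by $O(L\sqrt{dL/m})=O(\alpha L^3)$.

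Finally, let $Y$ be the largest entry of column $k$ that lies to the left of $R_k$, or $-\infty$ if there is none. A fresh bag has an entry in the left part of $\tilde R_k\setminus R_k$ exactly when its value of $Y$ exceeds all $m$ sample values of $Y$. Except with probability $(1-L/m)^m\le e^{-L}$ over the sample, this event has probability at most $L/m$. The same argument applies to all $2d$ endpoints.

The total failure probability is at most $mne^{-L/4}+e^{-L/2}+(2d+1)e^{-L}\le\delta/2$. □

## 4. Solving the problem with nearly determined labels

Fix a first sample for which (9) holds. In this section, every new bag is restricted to $B$ before it is used. The restricted bags are shuffled, by Lemma 1, and they keep their labels. A restriction of a clean bag is clean.

Small uncertainty means that the numbers $\lambda_k$ are usually small on negative bags and not small on positive ones. We exploit the fact that $\ln\lambda_k$ is a sum of terms, each involving at most two sides of the target.

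### 4.1. Definitions

For columns $k,l$, possibly equal, and intervals $I\in\mathcal I_k$ and $I'\in\mathcal I_l$, let

$$c=|\{j:x_{jk}\in I\}|,\qquad N=|\{j:x_{jk}\in I,\ x_{jl}\in I'\}|.$$

Define the features

$$\varphi_{k,I}=-q_k(I)\big(2+\ln\max(c,1)\big),\qquad
\varphi_{k,I,l,I'}=\begin{cases}q_k(I)\ln(c/N)&\text{if }N\ge1,\\ q_k(I)\,L&\text{if }N=0.\end{cases}$$

Let $\mathcal F$ be the set of their indices. By (1), $|\mathcal F|\le e^L$, and every feature has absolute value at most $L$.

Let $\mathcal F^*$ consist of the $d+d^2$ indices that use only the corresponding sides of $\tilde R$. On a clean bag, grouping these features by their first column gives

$$\sum_{f\in\mathcal F^*}\varphi_f=\sum_kq_k\Gamma_k,\qquad\sum_{f\in\mathcal F^*}|\varphi_f|\le\sum_kq_k(|\Gamma_k|+2L).\tag{10}$$

Here $\Gamma_k=\ln(1/\lambda_k)-2\ge-L$ if $\lambda_k>0$, and $\Gamma_k\ge L-2-\ln n\ge1$ if $\lambda_k=0$. On an arbitrary bag, the same statements hold with $\tilde R$ in place of $R$. We write $\tilde y$ and $\tilde\lambda_k$ for the quantities defined from $\tilde R$.

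For a weight vector $w$, let $h_w$ predict 1 exactly when the restricted bag is nonempty and $w\cdot\varphi\le1/4$.

### 4.2. Learning the threshold function

We use the following version of Winnow [7]. Start with $w_f=1/|\mathcal F|$ for every $f$, and put $\gamma=1/(20L^2)$. After a mistake on a negative bag, multiply each $w_f$ by $1+\gamma\varphi_f$. After a mistake on a positive bag, multiply it by $1-\gamma\varphi_f$. Otherwise leave the weights unchanged.

**LEMMA 8** *On $r$ fresh examples, the expected number of mistakes is $O(d^2L^3+r\alpha L^4)$.*

**Proof:** The weights remain positive. Consider the potential

$$\Psi=\sum_{f\in\mathcal F}w_f-\sum_{f\in\mathcal F^*}\ln w_f.$$

It is nonnegative, and initially at most $3d^2L$. We claim that each mistake changes it by at most $\gamma(-1/4+\ell)$, where

$$\begin{aligned}\ell={}&2L\sum_kq_k\Big(\mathbf 1[y=0,\ \lambda_k>e^{-3}]+\mathbf 1[y=1,\ \lambda_k<e^{-1}]\Big)\\&+3dL\,\mathbf 1[\text{the bag is not clean}]+2\tilde y\sum_k\ln^+(e^{-L}/\tilde\lambda_k).\end{aligned}$$

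The last term is taken to be 0 when $\tilde y=0$.

No mistake occurs on an empty bag. Let $s=1$ for a mistake on a negative bag and $s=-1$ for one on a positive bag. In both cases $s\,w\cdot\varphi\le s/4$. For a clean bag, use (10), the bound $\varphi_f^2\le L|\varphi_f|$, and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. They show that the change in $\Psi$, divided by $\gamma$, is at most

$$\frac s4+\sum_kq_k\Big(-s\Gamma_k+\frac{|\Gamma_k|+1}{10}\Big).\tag{11}$$

Suppose $s=1$. If $\lambda_k\le e^{-3}$, then $\Gamma_k\ge1$ and the expression in parentheses is at most $-4/5$. Otherwise it is at most $2L-4/5$. Every row of a negative bag has a bad entry, so $\sum_kq_k\ge1$. The claim follows.

Suppose $s=-1$, so that every $\lambda_k$ is positive. If $\lambda_k\ge e^{-1}$, then $\Gamma_k\le-1$ and the expression in parentheses is negative. Otherwise it is at most

$$2\ln(1/\lambda_k)\le2L+2\ln^+(e^{-L}/\lambda_k).$$

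Again the claim follows.

For a bag that is not clean, (11) holds with $\tilde R$ in place of $R$. If $s=1$, it is at most $1/4+2dL\le-1/4+3dL$. If $s=-1$, then $\tilde y=1$ because $\tilde R\supseteq R$, and it is at most $-1/4+2dL+2\sum_k\ln^+(e^{-L}/\tilde\lambda_k)$. This proves the claim in all cases.

It remains to bound $\mathbf E\ell$. Given the profile, the definition of $\omega_k$ yields

$$\Pr(y=0,\ \lambda_k>e^{-3})\le e^3\omega_k.$$

Given also a profile of $X^k$ with $\lambda_k<e^{-1}$, (2) yields $\Pr(y=1)\le\lambda_k\le2\lambda_k\Pr(y=0)$. Averaging over the profile of $X^k$ gives

$$\Pr(y=1,\ \lambda_k<e^{-1})\le2\omega_k.$$

Finally, (2) applied to $\tilde R$ gives

$$\mathbf E\big[\tilde y\ln^+(e^{-L}/\tilde\lambda_k)\big]\le\sup_{x>0}x\ln^+(e^{-L}/x)\le e^{-L}.$$

By (9), therefore,

$$\mathbf E\ell\le2L(e^3+2)\,\mathbf E\,\mathrm{unc}(X|_B)+\frac{6d^2L^2}m+2de^{-L}=O(\alpha L^4).$$

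Since $\Psi\ge0$ and $\ell\ge0$, the expected number of mistakes is at most $12d^2L/\gamma+4r\,\mathbf E\ell$. □

The usual conversion from mistake bounds to PAC bounds completes the algorithm.

**LEMMA 9** *Given (9), one can use $O(m)$ further examples and $O(d^3(mn)^6)$ time to find a hypothesis $h_w$ that has error at most $\epsilon$ with probability at least $1-\delta/2$.*

**Proof:** Run the update rule on $r=\lceil d^2L^4/\epsilon\rceil$ fresh examples, and keep the hypothesis used at a uniformly random step. By Lemma 8, its expected error is

$$O(d^2L^3/r+\alpha L^4)=O(\epsilon/L).$$

This is at most $\epsilon/8$ when $\kappa$ is large enough. By Markov's inequality, the error is at most $\epsilon/4$ with probability at least $1/2$.

Repeat this $L$ times independently, and output the hypothesis that makes the fewest mistakes on $m$ further examples. Except with probability $2^{-L}$, one of the $L$ hypotheses has error at most $\epsilon/4$. By Hoeffding's inequality, all $L$ observed error rates are within $\epsilon/4$ of the true ones, except with probability $2Le^{-m\epsilon^2/8}$. These two failure probabilities sum to at most $\delta/2$. When neither failure occurs, the output has error at most $3\epsilon/4$.

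The number of examples is $Lr+m=O(m)$. There are $O(d^2(mn)^4)$ features, each computable in $O(n)$ time. Thus $h_w$ can be evaluated in polynomial time, and the total time is $O(Ld^2(mn)^5)$. □

Lemmas 7 and 9, with the value of $m$ substituted, prove Theorem 1.

## 5. Hardness of outputting a rectangle

The algorithms of [2, 4, 8] output rectangles. We finish by showing that a richer hypothesis is needed in our model.

**Proof of Theorem 2:** We reduce from positive one-in-three satisfiability, which is $\mathcal{NP}$-complete [11]. The input consists of triples $F_1,\dots,F_r\subseteq\{1,\dots,d\}$, and the question is whether some set $Z$ meets each triple in exactly one element.

Let $s=\max(d,r,s_0)$, where $s_0\ge4$ is a constant depending on the supposed learner, and let $n=s^3$. Each bag consists of $n$ draws from a product distribution on $\{0,1\}^d$, chosen uniformly from the following $2r+1$ distributions.

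- Under $D_0$, all coordinates are 1.
- Under $D_i^-$, the coordinates in $F_i$ are 0 and the others are 1.
- Under $D_i^+$, each coordinate in $F_i$ is 1 with probability $s^{-2}$, and the others are 1.

Give label 0 to the bags from the $D_i^-$, and label 1 to all other bags. Run the learner with $\epsilon=1/(4(2r+1))$ and $\delta=1/4$.

Suppose a solution $Z$ exists, and let $R=\{x\in[0,1]^d:x_k=1\text{ for all }k\in Z\}$. Each label we supply equals $\mathrm{OR}_R$, except with probability at most $(1-s^{-2})^n\le e^{-s}$. The learner requests a number of examples polynomial in $s$, so for large $s_0$ all the labels are right with probability at least $3/4$. Hence, with probability at least $1/2$, it returns a rectangle $H$ whose error against $\mathrm{OR}_R$ is at most $1/4$ on each of the $2r+1$ components.

Let $Z'=\{k:0\notin H_k\}$. The component $D_0$ forces $1\in H_k$ for every $k$. The component $D_i^-$ then forces $|Z'\cap F_i|\ge1$. If $|Z'\cap F_i|\ge2$, a bag from $D_i^+$ would meet $H$ with probability at most $ns^{-4}\le1/4$. It meets $R$ with probability at least $3/4$, so this would contradict the error bound. Thus $Z'$ is a solution.

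We accept only after checking that $Z'$ is a solution, so we never accept when none exists. This places an $\mathcal{NP}$-complete problem in $\mathcal{RP}$. □
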